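# Quasi-polynomial complexity of assigned priorities for discs on straight lines

Claude

*Autonomous unpublished manuscript*

## Abstract

In priority-based coordination, robots follow fixed paths and a priority graph tells which of two conflicting robots passes first. Gregoire characterized the deadlock-free priority graphs by a condition on all their cycles. We ask what this condition costs to check, and how intricate a motion must be to respect the priorities.

For $n$ discs without inertia on pairwise non-parallel straight lines, both answers are quasi-polynomial. If the safety margin is at least $2^{-p}$ times the size of the intersection, then $(np)^{O(\log n)}$ changes of velocity suffice. Such a motion, and the margin to this accuracy, can be computed in time $N^{O(1)}(np)^{O(\log n)}$ from a rational input of length $N$. Conversely, already for $p=O(\log^2 n)$, there are congruent discs that need $n^{\Omega(\log n)}$ changes of velocity. Under the Exponential Time Hypothesis, no algorithm detects deadlocks in time $N^{o(\log N)}$. When the obstacles of the coordination space are convex polygons, both quantities are polynomial.

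**Keywords:** multi robot systems, coordination space, priority graph, deadlock, safety margin, quasi-polynomial time

## 1 Introduction

### 1.1 Motivation

Gregoire's thesis [7] splits coordination along fixed paths into two tasks. One first decides who passes first in each conflicting pair. One then moves the robots in any way that respects these decisions. Acyclic priorities can always be executed. Some cyclic ones can too, as on a roundabout, and the thesis characterizes them: no cycle may admit a configuration that violates all its priorities at once. The same condition yields the safety margin.

A graph can have exponentially many cycles, and the thesis does not say what its condition costs to evaluate. Its constructive proof advances the robots by steps no longer than the margin, so the number of steps is exponential in the number of bits of the margin. We study both issues in the geometry of the thesis's simulations, that of discs on straight lines [7, Section 8.1].

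### 1.2 Is the hard part over once priorities are assigned?

**Choosing the order.** The coordination space goes back to O'Donnell and Lozano-Pérez [14], and optimal motions within a homotopy class are studied in [6]. When the passing order is free, deciding whether robots can traverse given paths is NP-complete, even in restricted grid settings [1]. That hardness comes from choices which a priority graph has already made.

**Checking a given order.** When conflicts are points or exclusive zones, a given order is checked by looking for a cycle in a graph of events [9, 12]. A recent study of cyclic precedence uses this test for point conflicts [11]. It does not apply to discs, which can slide along each other. For curved obstacles we know of no earlier method other than enumerating the cycles or taking the small steps of [7].

**Parametric shortest paths.** With arc weights affine in a parameter, the shortest path length has $n^{O(\log n)}$ breakpoints [8]. This is attained [2, 13], even in planar graphs [5]. The upper bound extends to polynomial weights of bounded degree [5] and to compositions of monotone piecewise linear functions [4]. These results do not cover discs, whose constraints compose into algebraic functions of possibly exponential degree.

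**Borrowed ideas.** We use Gusfield's path-doubling argument [8], together with degree reduction by subdivision in the manner of Yomdin [15]. Advancing a convex monotone system by linear extrapolation is in the spirit of the Newton methods of [3]. Our auxiliary Lemma 4.1 is a variant of the three-copy recursion of [2, 13, 5], tuned to touch a parabola. Our arrangement of discs develops the example of four sliding robots in [7, Section 3.2].

### 1.3 Contributions

Section 2 fixes the notation and treats polygonal obstacles by an elementary argument. Section 3 proves the upper bounds for elliptic obstacles (Theorem 3.1). Section 4 proves the lower bounds for congruent discs on straight lines. The bound on the number of velocity changes is unconditional (Theorem 4.1). The bound on running time assumes the Exponential Time Hypothesis, or ETH (Theorem 4.2).

When the required accuracy $p$ lies between a sufficiently large multiple of $\log^2n$ and a polynomial in $n$, the upper and lower bounds agree up to the constant in the exponent. Our algorithm does not decide feasibility when the margin is closer to zero than the requested accuracy.

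## 2 The coordination space under assigned priorities

**Sketch of the section.** We recall the model and three facts from [7], then settle the polygonal case.

### 2.1 Assumptions and notation

There are $n\ge2$ robots. Robot $i$ has curvilinear coordinate $x_i$, and $x\in\chi=\mathbb R^n$ is the configuration. Order, minimum and maximum are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

Robots $i$ and $j$ collide when $(x_i,x_j)$ lies in an open bounded convex set $\kappa_{ij}$. The *size* of the intersection is a number $S$ such that all $\kappa_{ij}$ lie in $[-S,S]^2$. For two discs on non-parallel lines, $\kappa_{ij}$ is an ellipse. In algorithmic statements all data are rational, and a line is given by a point and a unit vector.

A *priority graph* $G$ orients each pair with $\kappa_{ij}\neq\emptyset$. The edge $(i,j)$, also written $i\succ j$, means that $i$ passes first. Put
$$\kappa_{i\succ j}=\kappa_{ij}+\mathbb R_-\times\mathbb R_+,\qquad \chi^{\rm free}_G=\{x:(x_i,x_j)\notin\kappa_{i\succ j}\text{ for all }(i,j)\in E(G)\}.$$

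A *feasible path* is a continuous, non-decreasing, collision-free path in $\chi$ that starts below all obstacles and ends above them in every coordinate. (The endpoints in [7] are slightly freer; one extra segment at each end removes the difference.) The graph $G$ is *feasible* if some feasible path lies in $\chi^{\rm free}_G$, and we say that this path *respects* $G$. Motions with piecewise constant velocities trace polygonal paths, so we measure their complexity by the number of segments.

**Definition 2.1 (Signed safety margin).** For $r\in\mathbb R$, an *$r$-deadlock* is an elementary cycle of $G$ together with a configuration $x$ such that
$$(x_i,x_j)\in\kappa_{i\succ j}+(r,-r)$$
for every edge $(i,j)$ of the cycle. We let $\rho_G$ be the infimum of the $r$ for which an $r$-deadlock exists.

The following facts hold for all open bounded convex obstacles.

- **(F1)** If $\kappa_{ij}\ne\emptyset$, a feasible path meets exactly one of $\kappa_{i\succ j}$ and $\kappa_{j\succ i}$, in the respective coordinates. It therefore respects exactly one priority graph [7, Theorem 2.2.1].
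- **(F2)** The set $\chi^{\rm free}_G$ is closed under minimum and maximum [7, Property 2.2.2].
- **(F3)** The graph $G$ is feasible if and only if it has no $0$-deadlock, that is, $\rho_G\geq0$. In that case $\rho_G$ is the safety margin of $G$ [7, Theorem 3.2.2].

If $G$ is acyclic, then $\rho_G=+\infty$. Otherwise $|\rho_G|\le S$. Indeed, the origin is an $r$-deadlock for $r>S$, whereas a $(-S)$-deadlock would require $x_i<0<x_j$ on every edge of a cycle.

### 2.2 The polygonal case

**Proposition 2.1 (Polygonal obstacles).** *Suppose that the non-empty obstacles are convex polygons with $m$ vertices in total. Then feasibility of $G$ is decidable in polynomial time, and a feasible $G$ is respected by a path with at most $2m+n$ segments.*

*Proof.* Cut each axis at $\pm S$ and at the corresponding coordinates of the vertices. Start from $x=-S\mathbf 1$. Given the current $x\in\chi_G^{\rm free}$, let $a_i\le x_i<b_i$ be consecutive cut points, with $a_i=b_i=S$ if $x_i=S$.

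For $y_i\in[a_i,b_i)$, an edge $(i,j)$ imposes either no constraint or a constraint $y_j\le f_{ij}(y_i)$, with $f_{ij}$ affine and non-decreasing. Together with $a\le y\le b$, these inequalities define a polytope $\Pi\subset\chi_G^{\rm free}$ containing $x$. It is closed under maximum, so it has a greatest point $y$. Linear programming finds $y$, and its bit length does not depend on earlier rounds. Move along $[x,y]$.

If $y_i=b_i>a_i$ for some $i$, a new cut point has been reached. This happens at most $2m+n$ times. Otherwise, if $y\ne S\mathbf 1$, then $G$ is infeasible. To see this, suppose that $\varphi$ respects $G$, and extend it at both ends in the direction $\mathbf 1$. By (F2), $\min(S\mathbf 1,\max(y,\varphi))$ leads from $y$ to $S\mathbf 1$ within $\chi_G^{\rm free}$. Just after leaving $y$ it is still in $\Pi$, which contradicts the choice of $y$. ∎

## 3 Priority preserving motion among elliptic obstacles

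**Sketch of the section.** We define a reference curve that is easy to evaluate, and follow it by extrapolating its chords. Convexity makes extrapolation safe. An approximation argument bounds the number of steps.

**Theorem 3.1 (Upper bounds).** *Suppose that every non-empty obstacle is an ellipse, and let $p\geq2$ be an integer.*

*(a) If $\rho_G\ge2^{-p}S$, then $G$ is respected by a polygonal path with $(np)^{O(\log n)}$ segments.*

*(b) For a rational input of length $N$, one can compute $\rho_G$ within $2^{-p}S$ in time $N^{O(1)}(np)^{O(\log n)}$. Under the assumption of (a), such a path can be computed in the same time.*

The bound in (a) does not depend on the shapes of the ellipses. In particular, it allows discs of different radii.

### 3.1 The proposed procedure

Until Section 3.4, assume that all obstacles lie in $[1/3,2/3]^2$. Fix an integer $q\ge6$, and put $\zeta=2^{-q}$ and $\Lambda=1/\zeta$. For an edge $e=(i,j)$, define
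$$f_e(y)=\inf_{(a,b)\in\kappa_{ij}}\bigl(b+\Lambda\max(y-a,0)\bigr),\qquad \sigma_e(x)=f_e(x_i)-x_j .$$
The function $f_e$ is convex, non-decreasing and $\Lambda$-Lipschitz. Its graph consists of a horizontal ray, an arc of the ellipse and a ray of slope $\Lambda$. The *slack* $\sigma_e$ is convex. The set
$$\Omega=\{x:\sigma_e(x)\ge0\text{ for all }e\}$$
lies in $\chi^{\rm free}_G$ and is closed under minimum.

Let $g_e=\min(1,f_e-3\zeta)$. It maps $[0,1]$ into $[1/4,1]$ and equals $1$ on $[3/4,1]$. For a walk $W$ in $G$, let $g_W$ be the composition of the maps $g_e$ along $W$. Let $m$ be the power of two with $n\le m<2n$. The *reference curve* is defined on $[0,1]$ by
$$X_j(t)=\min\{g_W(t): W\text{ ends at }j\text{ and has at most }m\text{ edges}\},$$
where the empty walk is allowed. It is non-decreasing and $\Lambda^m$-Lipschitz.

Define $Y$ in the same way, rounding every value of $g_e$ down to a multiple of $s_0=\zeta^{m+3}$. Then $Y$ is non-decreasing, and
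$$\|Y(t)-X(t)\|_\infty\le\zeta^3,\qquad|\sigma_e(Y(t))-\sigma_e(X(t))|\le2\zeta^2\le\zeta/32. \tag{1}$$
Moreover, $Y(t)=t\mathbf 1$ for $t=1/4$ and for $t\geq3/4$.

**Procedure.** Start at $t=1/4$, and repeat the following round while $t<3/4$.

1. Let $y=Y(t)$. If $\sigma_e(y)<2\zeta$ for some $e$, report failure and stop.
2. Find the largest power of two $s\le1/4$ such that $y^\pm=Y(t\pm s)$ satisfy
$$y^+-y\le2(y-y^-)+\zeta\mathbf 1,\qquad 3\sigma_e(y)-2\sigma_e(y^-)\ge\zeta\quad\text{for all }e. \tag{2}$$
3. Append the path
$$\tau\mapsto\min\bigl(y^+,\;y+\tau(2(y-y^-)+\zeta\mathbf 1)\bigr),\qquad 0\le\tau\le1,$$
and replace $t$ by $t+s$.

The value $s=s_0$ always satisfies (2). Indeed, it gives $\|y^\pm-y\|_\infty\le3\zeta^3$, so the slacks at $y^-$ and $y$ differ by at most $6\zeta^2$. Hence the procedure is well defined and terminates.

### 3.2 Priority preservation

**Lemma 3.1 (Success).** *If the procedure does not fail, it outputs a feasible path that respects $G$, with at most $n$ segments per round.*

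*Proof.* By (2), the path of a round leads from $y$ to $y^+$. It is non-decreasing, and each coordinate stops once, so it has at most $n$ segments.

By convexity, for $0\le\tau\le1$,
$$\sigma_e\bigl(y+2\tau(y-y^-)\bigr)\ge\sigma_e(y)+2\tau\bigl(\sigma_e(y)-\sigma_e(y^-)\bigr)\ge\zeta .$$
Adding $\tau\zeta\mathbf 1$ lowers the slack by at most $\zeta$, because $f_e$ is non-decreasing. The extrapolated segment therefore lies in $\Omega$.

The point $y^+$ also lies in $\Omega$: it passes the test of the next round, or it is the final point $t\mathbf 1$. Closure under minimum concludes the proof. ∎

**Lemma 3.2 (Failure).** *If the procedure fails, then $\rho_G\le3\zeta$.*

*Proof.* By (1), some edge $e=(i,j)$ satisfies $g_e(X_i(t))<X_j(t)$. Among the walks $W$ ending at $j$ with $g_W(t)<X_j(t)$, choose one with the fewest edges. It has more than $m\ge n$ edges, so it contains an elementary cycle $C$ as a consecutive subwalk.

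Propagate the value $t$ along $W$. No intermediate value exceeds $t$, since otherwise an initial part of $W$ could be deleted. The value on leaving $C$ is smaller than on entering it, since otherwise $C$ could be deleted.

Raise the intermediate values on $C$ slightly, one after another. By continuity we obtain coordinates $x_u<1$ with $x_v>g_{(u,v)}(x_u)$ on every edge $(u,v)$ of $C$. For each such edge there is thus a point $(a,b)\in\kappa_{uv}$ with
$$1>x_v>b+\Lambda\max(x_u-a,0)-3\zeta .$$
It follows that $x_v>b-3\zeta$ and $x_u<a+\zeta$. This is a $3\zeta$-deadlock. ∎

### 3.3 Number of rounds

The next lemma is proved in Appendix A. The procedure never has to compute the polynomials that it provides.

**Lemma 3.3 (Polynomial approximation).** *There are $d=O(nq\log n)$ and a partition of $[0,1]$ into $(nq)^{O(\log n)}$ intervals, on each of which every $X_i$ and every $\sigma_e\circ X$ is within $\zeta/20$ of a polynomial of degree at most $d$.*

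**Lemma 3.4 (Termination).** *The procedure stops after $(nq)^{O(\log n)}$ rounds.*

*Proof.* On each interval, call the approximating polynomials $P_i$ and $P_e$. By (1), they are within $\zeta/10$ of $Y_i$ and $\sigma_e\circ Y$. Let $Z$ contain all interval endpoints, and the real parts of all complex roots of the non-zero polynomials among the $P_i'$ and $P_e$. Then $|Z|=(nq)^{O(\log n)}$.

Consider a round that passes the first test, and suppose that $0<s\le\operatorname{dist}(t,Z)/(20d)$. Then $[t-s,t+s]$ lies in one interval of the partition. If $P$ is a non-zero $P'_i$ or $P_e$, factoring it gives
$$\left|\frac{P(t')}{P(t)}-1\right|\le\Bigl(1+\frac1{20d}\Bigr)^d-1<0.06\qquad\text{for }|t'-t|\le s .$$

We check that $s$ satisfies (2). Since $P_e(t)\ge1.9\zeta$, we have
$$3\sigma_e(y)-2\sigma_e(y^-)\ge0.88P_e(t)-0.5\zeta\ge\zeta .$$
If $P_i'(t)\ge0$, then $P_i(t+s)-P_i(t)\le2(P_i(t)-P_i(t-s))$, and the approximation errors add at most $0.6\zeta$. If $P_i'(t)<0$, then $y_i^+-y_i\le0.2\zeta$, while $y_i\ge y_i^-$. So (2) holds in both cases.

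Every step therefore has length at least $\max(s_0,\operatorname{dist}(t,Z)/(40d))$. Fix $z\in Z$. For each $j\geq0$, only $O(d)$ rounds have $z$ as nearest point of $Z$, at a distance in $[2^js_0,2^{j+1}s_0)$. At most two rounds lie at distance less than $s_0$ from $z$. The total is $O(|Z|\,d\log(1/s_0))$. ∎

### 3.4 Proof of Theorem 3.1

Let $|r|\le S$. Translate each $\kappa_{ij}$, for $(i,j)\in E(G)$, by $(r,-r)$, and rescale all axes by $x\mapsto1/2+x/(12S)$. Run the procedure with $q=p+6$.

By Lemma 3.1 and (F3), success implies $\rho_G\ge r$. By Lemma 3.2, failure implies
$$\rho_G\le r+36S\zeta=r+\tfrac9{16}2^{-p}S.$$
Taking $r=0$ and applying Lemma 3.4 proves (a). If $G$ has a cycle, $p+3$ bisection steps on $[-S,S]$ give the approximation in (b).

Each round tries $O(nq)$ values of $s$ and evaluates $Y$ by $m$ Bellman–Ford passes. At a rational argument, $f_e$ is an algebraic number of degree at most two. All roundings and tests can thus be performed exactly, in time polynomial in $N$ and $q$. ∎

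## 4 Nearly singular priority graphs

**Sketch of the section.** We build four trains of discs that slide past each other. One train carries a weighted network, and the contacts between trains supply a quadratic term. A deadlock occurs when a path of the network beats that term.

Both theorems concern discs of diameter one on pairwise non-parallel lines, described by rationals of $O(\log^2n)$ bits.

**Theorem 4.1 (Long motions).** *For infinitely many $n$, there are $n$ such discs and a priority graph $G$ with $\rho_G\ge2^{-O(\log^2n)}S$ such that every polygonal path respecting $G$ has $n^{\Omega(\log n)}$ segments.*

**Theorem 4.2 (Hardness of deadlock detection).** *Assume ETH. No algorithm decides the feasibility of a priority graph for such discs in time $N^{o(\log N)}$, even under the promise $|\rho_G|\geq2^{-O(\log^2n)}S$.*

By Theorem 3.1, this promise problem is solvable in time $N^{O(\log N)}$. Under ETH it is therefore neither polynomial nor NP-hard. We need two lemmas.

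### 4.1 Grid networks

**Definition 4.1 (Grid network).** A grid network $\Gamma$ is a finite subgraph of the square grid, with arcs directed east or north. It has a source and a distinct sink, and every vertex lies on a path from source to sink. Each arc $a$ has a weight $w_a(\lambda)$, affine in $\lambda$ with rational coefficients. Writing $w_P$ for the weight of a source–sink path $P$, we put
$$D(\lambda)=\lambda^2+\min_Pw_P(\lambda).$$

**Lemma 4.1 (Touching a parabola).** *Let $H$ be a graph on $M$ vertices, and let $k\ge2$. In time polynomial in $M$ and $3^k$, one can construct a grid network with at least $3^k$ vertices and a rational $\delta\in(0,1]$ such that:*

*(a) $D\geq0$ everywhere, and $D\ge2\delta$ everywhere if $H$ has no $k$-clique;*

*(b) each ordered $k$-clique gives a zero of $D$ in $[-1,1]$, and these zeros are at mutual distance at least $\sqrt{32\delta}$.*

*All numerators and denominators are at most $(kM)^{O(k)}$.*

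The proof is in Appendix B.

### 4.2 From a network to an intersection

**Lemma 4.2 (Realization by discs).** *Let $\Gamma$ be a grid network and $\delta\in(0,1]$. Let the integer $B\geq2$ bound $|\Gamma|$, $1/\delta$, and the numerators and denominators of the weights.*

*In time polynomial in $|\Gamma|$ and $\log B$, one can construct $n=\Theta(|\Gamma|)$ discs of diameter one on pairwise non-parallel lines, with data of $O(\log B)$ bits, and a priority graph $G$, such that:*

*(a) if $D\ge\delta$ everywhere, then $\rho_G\ge B^{-O(1)}$;*

*(b) if $D(\lambda)\le-\delta$ for some $|\lambda|\le1$, then $\rho_G\le-B^{-O(1)}$;*

*(c) there are linear forms $U,V$ on $\chi$ such that, for every $|\lambda|\le1$, every path respecting $G$ contains a configuration with*
$$U=\lambda,\qquad\lambda^2-D(\lambda)-\delta\le V\le\lambda^2+\delta .$$

*Proof.* We write $\widehat O(h)$ for a quantity bounded by $B^ch$, where $c$ is an absolute constant. We take $\eta=B^{-c'}$, with the integer constant $c'$ chosen last and large enough.

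**The packing.** Send the vertex $(u,v)$ of $\Gamma$ to $u(4,1)+v(1,4)$. Replace each eastward arc by the lattice path EENEE, and each northward arc by NNENN. Each of these paths has exactly one point that is entered eastward and left northward. We call it the *bend* of the arc.

No unintended adjacency arises. Label the lattice point $(u,v)$ by $u-4v \bmod 15$. The images of vertices have label $0$, and the two paths read $0,1,2,13,14,0$ and $0,11,7,8,4,0$. Their ten steps are the only ways to pass between these labels by adding $1$ or subtracting $4$.

Translate this figure so that the source has abscissa $3/2$ and the sink has ordinate $-3/2$. Add a *return chain* of unit steps. From the sink it goes north to ordinate $3/2$, west to abscissa $-3/2$, south to the ordinate of the source, and east to the source.

We obtain points $z_1,\dots,z_n\in(\mathbb Z+\frac12)^2$ and a strongly connected digraph $K$. Its arcs join exactly the pairs at distance one. Four arcs cross the axes; we call them *hinges*. Their endpoints are the only points at distance $1/2$ from an axis.

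Let $v_i$ be $(-1,1)$, $(-1,-1)$, $(1,-1)$ or $(1,1)$, according as $z_i$ lies in the first, second, third or fourth quadrant. The points of one quadrant form a *train*. For an arc $e=(i\to j)$, the unit vector $\mathbf n_e=z_j-z_i$ satisfies
$$\mathbf n_e\cdot v_i=\mathbf n_e\cdot v_j=1.$$
The vector $v_j-v_i$ vanishes unless $e$ is a hinge, in which case it has length two and is orthogonal to $\mathbf n_e$.

If $i$ and $j$ are not adjacent in $K$, then $z_i+tv_i$ and $z_j+tv_j$ are at distance at least $\sqrt2$ for all $t$. There are three cases.

- Within a train, the distance is constant.
- For neighbouring trains, one coordinate of the difference is constant and has modulus at least two.
- For opposite trains, the same holds for the sum or the difference of the two coordinates.

**The lines.** Put $o_i(\lambda)=4w_a(\lambda)(1,-1)$ if $z_i$ is the bend of the arc $a$, and $o_i=0$ otherwise. The centre of disc $i$ follows the line
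$$c_i(t)=z_i+tv_i+\eta^2o_i(t/\eta).$$
Perturb the coefficient of $t$ by at most $\eta^4$, so that it becomes a rational multiple of a rational unit vector and no two lines are parallel. The rational parametrization of the circle achieves this with $O(\log B)$ bits. Each $x_i$ is a positive multiple of the line parameter $t_i$.

Let $T=n+2$, and consider configurations
$$t_i=\eta\lambda+\eta^2\pi_i,\qquad|\eta\lambda|\le T,\quad\pi_i=\widehat O(1+|\lambda|). \tag{3}$$
Then
$$c_i(t_i)=z_i+\eta\lambda v_i+\eta^2\bigl(\pi_iv_i+o_i(\lambda)\bigr)+\widehat O\bigl(\eta^3(1+|\lambda|)\bigr).$$
Each centre is within $\widehat O(\eta)$ of $z_i+\eta\lambda v_i$. Non-adjacent centres are therefore at distance at least $1.3$.

For an arc $e=(i\to j)$, expanding the square gives
$$\frac{|c_j(t_j)-c_i(t_i)|^2-1}{2\eta^2}=\pi_j-\pi_i+\ell_e(\lambda)+\widehat O\bigl(\eta\,h_e(\lambda)\bigr). \tag{4}$$
Here $\ell_e=2\lambda^2$ on hinges, $\ell_e=4w_a(\lambda)$ on the two arcs at the bend of $a$, and $\ell_e=0$ elsewhere. The error factor $h_e$ is $1+\lambda^2$ on hinges and $1+|\lambda|$ elsewhere.

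Every elementary cycle of $K$ consists of the return chain and a source–sink path $P$. Its total length is
$$8\bigl(\lambda^2+w_P(\lambda)\bigr). \tag{5}$$

**The priority graph.** Let $\pi(\lambda)$ be an $\widehat O(1)$-Lipschitz function satisfying (3). We associate with it a non-decreasing motion in three phases.

1. The discs arrive one at a time at their positions for $\eta\lambda=-T$, in decreasing order of $z_i\cdot v_i$, with ties broken by index.
2. They follow (3) until $\eta\lambda=T$.
3. They leave one at a time, in the same order.

Each disc starts and ends so far away that the rest of its line stays at distance at least two from all other lines.

The first and last phases bring no pair closer than the minimum of $1.3$ and its distance at the adjoining end of the middle phase. We check this for the last phase; the first is symmetric. At $\eta\lambda=T$, each train lies in the quadrant containing its velocity, at distance at least one from the axes, and its forward rays stay there. Within a train, let $i$ move while $j$ waits. If $(z_i-z_j)\cdot v_i\ge1$, their distance increases. Otherwise $z_i-z_j$ is orthogonal to $v_i$, and the line of $i$ misses the centre of $j$ by at least $\sqrt2-\widehat O(\eta)$.

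In particular, two centres never coincide. Define $G$ from the motion with $\pi=0$: put $i\succ j$ if centre $i$ reaches the crossing point of the two lines first. This is computable in polynomial time. Every $\pi$ as above gives the same orders, because centres never coincide along the deformation $\theta\pi$, $0\le\theta\le1$. Hence any of these motions that is collision-free respects $G$.

For each arc $i\to j$ of $K$, we have $j\succ i$. Within a train, $j$ arrives first, stays ahead in the direction $v_i$, and leaves first. On a hinge, $z_i+v_i/2=z_j-v_j/2$, so the lines cross at $t_i=1/2+\widehat O(\eta)$ and $t_j=-1/2+\widehat O(\eta)$.

**Proof of (a).** Choose $W=\widehat O(1)$ with $W\geq1$ and $|w_P(\lambda)|\le W(1+|\lambda|)$ for all $P$. Put
$$A=2W+2,\qquad\gamma=\frac{\delta}{n(1+A)}.$$
Let $\tilde\ell_e=2\min(\lambda^2,A|\lambda|)$ on hinges, and $\tilde\ell_e=\ell_e$ elsewhere. By (5), every cycle has $\tilde\ell$-length at least $8\delta$ when $|\lambda|\le A$, and at least $8(1+|\lambda|)$ otherwise. The lengths $\tilde\ell_e-\gamma(1+|\lambda|)$ thus have no negative cycle.

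Let $-\pi_j(\lambda)$ be the distance from the source to $j$ for these lengths. Then $\pi$ is $\widehat O(1)$-Lipschitz, satisfies (3), and obeys
$$\pi_j-\pi_i+\tilde\ell_e\ge\gamma(1+|\lambda|).$$
On hinges, $\ell_e-\tilde\ell_e\ge\lambda^2$ when $|\lambda|\ge2A$. Consequently
$$\pi_j-\pi_i+\ell_e\ge\frac{\gamma h_e}{2A}$$
for every arc and every $\lambda$. This dominates the error in (4), so the whole motion keeps all centres at distance at least $1+2\eta^3$.

The motion therefore avoids the obstacles $\kappa_{ij}+[-\eta^3,\eta^3]^2$. Applying (F1) and (F3) to these obstacles gives $\rho_G\ge\eta^3$.

**Proof of (b).** By (5), some cycle of $K$ has length at most $-8\delta$. Choose $\pi_i=\widehat O(1)$ on this cycle so that all the quantities $\pi_j-\pi_i+\ell_e$ are equal. Each is then at most $-8\delta/n$. By (4), consecutive centres are at distance less than $1-2\eta^3$. The reversed cycle belongs to $G$ and forms a $(-\eta^3)$-deadlock.

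**Proof of (c).** Let $\alpha$ and $\beta$ be the discs at the source and the sink. Put
$$U=t_\alpha/\eta,\qquad V=(t_\beta-t_\alpha)/(8\eta^2).$$
Fix $|\lambda|\le1$. By (4), the two discs of an arc $i\to j$ collide whenever $\pi_i,\pi_j=\widehat O(1)$ and $\pi_j-\pi_i+\ell_e=-\delta/n$. In particular, the position $U=\lambda$ of disc $\alpha$ belongs to the projection of an obstacle, so every feasible path crosses it.

Take a configuration of $\chi_G^{\rm free}$ with $U=\lambda$, and write $t_i=\eta\lambda+\eta^2\pi_i$, so that $\pi_\alpha=0$. We assume no bound on the other $\pi_i$. From a collision, moving $j$ backward or $i$ forward stays in $\kappa_{j\succ i}$. Hence, for every $\pi^*=\widehat O(1)$,
$$\pi_i\ge\pi^*\ \Rightarrow\ \pi_j\ge\pi^*-\ell_e-\delta/n,\qquad\pi_j\le\pi^*\ \Rightarrow\ \pi_i\le\pi^*+\ell_e+\delta/n .$$
Apply the first implication along a shortest source–sink path, and the second backward along the return chain. This gives
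$$-8\min_Pw_P(\lambda)-\delta\le\pi_\beta\le8\lambda^2+\delta .$$
Since $V=\pi_\beta/8$, the claim follows. ∎

The lines are non-parallel and have data of $O(\log B)$ bits, so we may take $S=B^{O(1)}$.

### 4.3 Proofs of the lower bounds

*Proof of Theorem 4.1.* Apply Lemma 4.1 to the complete graph on $M=2^k$ vertices. Add $\delta$ to the weight of each arc leaving the source, and apply Lemma 4.2. Then $n=2^{\Theta(k)}$, $B=2^{O(k^2)}$ and $D\geq\delta$. Lemma 4.2(a) gives the stated margin.

There are at least $2^{k(k-1)}$ ordered cliques, and each gives a value $\lambda$ with $D(\lambda)=\delta$. For each such value, a path respecting $G$ contains a point with $U=\lambda$ and $|V-\lambda^2|\le2\delta$.

No segment contains three of these points. Otherwise an affine function would be within $2\delta$ of $\lambda^2$ at three values $\lambda_1<\lambda_2<\lambda_3$. This forces $(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)\le4\delta$, whereas the product is at least $32\delta$. The path therefore has at least $2^{k(k-1)-1}=n^{\Omega(\log n)}$ segments. ∎

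*Proof of Theorem 4.2.* ETH implies that 3-colourability of graphs on $v$ vertices cannot be decided in time $2^{o(v)}$ [10]. Split the vertices of such a graph into $k=\lceil\sqrt v\,\rceil$ groups of size at most $k$. Let $H$ have one vertex for each proper colouring of a group, and join compatible colourings of different groups. Then $M\le k3^k$, and $H$ has a $k$-clique exactly when the graph is 3-colourable.

Apply Lemma 4.1, subtract $\delta$ from the weight of each arc leaving the source, and apply Lemma 4.2. In time $2^{O(k)}$ we obtain an instance with $n,N=2^{\Theta(k)}$ and $|\rho_G|\ge2^{-O(k^2)}S$. It is infeasible exactly when $H$ has a $k$-clique. An $N^{o(\log N)}$ algorithm would thus decide 3-colourability in time $2^{o(k^2)}=2^{o(v)}$. ∎

## 5 Conclusions and perspectives

### Conclusions

With polygonal obstacles, fixing the priorities leaves a polynomial problem. With discs, quasi-polynomially many narrow passages can remain inside one homotopy class, and every motion must thread each of them. Convexity and monotonicity keep the cost at this level, as long as the margin has polynomially many bits.

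### Limitations and perspectives

**From the theoretical point of view.** Theorem 3.1 determines the sign of $\rho_G$ in a time that depends on $\log(S/|\rho_G|)$. We do not know whether exact feasibility, which includes the case of zero margin, is decidable in quasi-polynomial time. We have not optimized the constants in the exponents.

**From the application point of view.** The model ignores inertia. The hard instances also have very small margins, and necessarily so: when $S/\rho_G$ is polynomial, the small steps of [7] already give a motion of polynomial complexity. A controller that insists on a fixed relative margin avoids these instances.

## Bibliography

[1] M. Abrahamsen, T. Geft, D. Halperin and B. Ugav. Coordination of multiple robots along given paths with bounded junction complexity. arXiv:2303.00745, 2023.

[2] P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.

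[3] K. Etessami, A. Stewart and M. Yannakakis. Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. *Mathematics of Operations Research* 45, 2020.

[4] L. Foschini, J. Hershberger and S. Suri. On the complexity of time-dependent shortest paths. *Algorithmica* 68, 2014.

[5] K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS*, 2019. arXiv:1811.05115.

[6] R. Ghrist, J. M. O'Kane and S. M. LaValle. Computing Pareto optimal coordinations on roadmaps. *International Journal of Robotics Research* 24, 2005.

[7] J. Gregoire. *Priority-based coordination of mobile robots.* PhD thesis, MINES ParisTech, 2014. arXiv:1410.0879.

[8] D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, University of California, Berkeley, 1980.

[9] W. Hönig et al. Multi-agent path finding with kinematic constraints. *ICAPS*, 2016.

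[10] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[11] Z. Lin, A.-T. Nguyen, H. Zhang and Y. Kawahara. Symmetry need not be broken: cyclic precedence in decentralized multi-agent planning. arXiv:2612.38773, 2026.

[12] A. Mascis and D. Pacciarelli. Job-shop scheduling with blocking and no-wait constraints. *European Journal of Operational Research* 143, 2002.

[13] K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63, 2001.

[14] P. A. O'Donnell and T. Lozano-Pérez. Deadlock-free and collision-free coordination of two robot manipulators. *ICRA*, 1989.

[15] Y. Yomdin. Volume growth and entropy. *Israel Journal of Mathematics* 57, 1987.

## Appendix A. Proof of the polynomial approximation

Fix $d\geq1$. A function on $[0,1]$ is *$(M,\omega)$-tame* if $[0,1]$ can be cut into at most $M$ closed intervals, on each of which it is within $\omega$ of a polynomial of degree at most $d$.

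**Lemma A.1 (Operations on tame functions).**

*(a) The minimum of at most $n$ $(M,\omega)$-tame functions is $(n^3dM,\omega)$-tame.*

*(b) Let $f,g:[0,1]\to[0,1]$ be non-decreasing, $L$-Lipschitz and $(M,\omega)$-tame, with $L\ge1$ and $2^{-d}\le\omega\le1$. Then $g\circ f$ is $(8d^4M,4L\omega)$-tame.*

*(c) The functions $f_e$ and $g_e$ are $(O(d),2^{-d})$-tame.*

*Proof.* (a) Take the common refinement of the partitions, and cut it at the roots of the non-zero differences of the polynomials.

(b) Cut at the cut points of $f$, and at one preimage of each cut point of $g$ that lies in the range of $f$. By monotonicity, this gives at most $2M$ intervals $I$, each mapped by $f$ into one interval $J$ of the partition for $g$. Let $P$ approximate $f$ on $I$, and let $Q$ approximate $g$ on $J$.

Let $A$ be the increasing affine map from $J+[-\omega,\omega]$ onto $J$. It moves points by at most $\omega$. The polynomial $R=Q\circ A\circ P$ is then within $(2L+1)\omega$ of $g\circ f$ on $I$. It has degree at most $d^2$, and $|R|\le2$ on $I$.

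Markov's inequality states that a polynomial $F$ of degree at most $s$ satisfies $\|F'\|_I\le2s^2\|F\|_I/|I|$. Hence
$$\|R^{(d+1)}\|_I\le2\,(2d^4/|I|)^{d+1}.$$
Cut $I$ into $4d^4$ equal parts. On each part, a Taylor polynomial of degree $d$ approximates $R$ within $2^{-d}$.

(c) Both functions are affine outside one arc of the ellipse. The lower boundary of the ellipse is the graph of an affine function minus
$$\phi(y)=c\sqrt{(y-a)(b-y)},\qquad a\le y\le b,$$
where $\phi\le1/6$. Within $4^{-d}(b-a)$ of either endpoint, $\phi\le2^{-d}$.

For $y_0\in(a,b)$, let $\varrho$ be its distance to $\{a,b\}$. On the complex disc of radius $\varrho$ about $y_0$, the function $\phi$ is analytic and bounded by $2\phi(y_0)\le1/3$. By Cauchy's estimates, its Taylor polynomial of degree $d$ has error at most $2^{-d}$ for $|y-y_0|\le\varrho/2$. A geometric progression of $O(d)$ such intervals covers the rest of $[a,b]$. ∎

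*Proof of Lemma 3.3.* Let $F^0_{ij}$ be the identity if $i=j$, the map $g_{(i,j)}$ if $(i,j)\in E(G)$, and the constant $1$ otherwise. Define
$$F^{s+1}_{ij}=\min_vF^s_{vj}\circ F^s_{iv}.$$
All these maps are non-decreasing and fix $1$. Hence $F^s_{ij}$ is the minimum of $g_W$ over the walks from $i$ to $j$ with at most $2^s$ edges, or $1$ if there is none. With $h=\log_2m$, we have $X_j=\min_iF^h_{ij}$. All the maps with $s\le h$ are $L$-Lipschitz, where $L=\Lambda^m$.

By Lemma A.1, each doubling multiplies the number of intervals by at most $8n^3d^5$ and the error by at most $4L$. One more composition, with $f_e/(2\Lambda)$, handles $f_e\circ X_i$.

The functions $X_j$ and $\sigma_e\circ X$ are therefore tame with $(nd)^{O(\log n)}$ intervals and error at most $3\Lambda(4L)^{h+1}2^{-d}$. Some $d=O(nq\log n)$ makes this error at most $\zeta/20$. A common refinement of the partitions completes the proof. ∎

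## Appendix B. Proof of the network construction

Put $R=4kM^3$, $\epsilon=1/(100R)$ and $\delta=\epsilon^{2k}/32$. We consider sequences $b\in\{0,\dots,R\}^{3^l}$, indexed by $m=\sum_{s=1}^lm_s3^{s-1}$ with $m_s\in\{0,1,2\}$.

Such a sequence is *regular*, with base $a$ and digits $d\in\mathbb Z^l$, if
$$b_m=a+\sum_{s:\,m_s=1}d_s\qquad\text{for all }m.$$
It then begins and ends with $a$, and $|d_s|\le R$. Put $\nu(d)=\sum_sd_s\epsilon^s$. For distinct digit vectors, the values of $\nu$ are distinct multiples of $\epsilon^l$ in $[-1,1]$.

For $|\theta|\le\epsilon^l/2$, define $Q_l^\theta(b;\lambda)$ recursively. Let $Q_0^\theta(b;\lambda)=(\lambda-\theta b_0)^2$. For $l\ge1$, split $b$ into thirds $b',b'',b'''$. Put $\theta'=2\theta-2\epsilon^l$, $\theta''=2\epsilon^l$ and $g(a,a')=(\epsilon^l-\theta)a+\epsilon^la'$, and set
$$\begin{aligned}Q_l^\theta(b;\lambda)={}&\tfrac14Q_{l-1}^{\theta'}(b';\lambda)+\tfrac12Q_{l-1}^{\theta''}(b'';\lambda)+\tfrac14Q_{l-1}^{\theta'}(b''';\lambda)\\&-\tfrac12g(b'_{\rm last},b''_{\rm first})^2-\tfrac12g(b'''_{\rm first},b''_{\rm last})^2 .\end{aligned}$$
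The recursion is legitimate because $|\theta'|,|\theta''|\le3\epsilon^l\le\epsilon^{l-1}/2$.

**Lemma B.1 (Regular sequences).** *If $b$ is regular with base $a$ and digits $d$, then $Q^\theta_l(b;\lambda)=(\lambda-\nu(d)-\theta a)^2$. Otherwise $Q_l^\theta(b;\lambda)\ge\epsilon^{2l}/16$ for all $\lambda$.*

*Proof.* We use induction on $l$; the case $l=0$ is immediate. The two subtracted terms total at most $9R^2\epsilon^{2l}$.

If some third is irregular, the first three terms total at least $\epsilon^{2l-2}/64$. The same holds if the thirds are regular but their digits differ. In that case the middle term and an outer term are squares whose centres are at least $\epsilon^{l-1}-5R\epsilon^l\ge\epsilon^{l-1}/2$ apart. In both cases,
$$Q_l^\theta\ge(156-9)R^2\epsilon^{2l}\geq\epsilon^{2l}/16.$$

It remains to treat regular thirds with common digits $d$ and bases $a,a',a''$. With $y=\lambda-\nu(d)$, expanding gives
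$$Q_l^\theta=\tfrac12\bigl(y-\theta a-\epsilon^l(a'-a)\bigr)^2+\tfrac12\bigl(y-\theta a''-\epsilon^l(a'-a'')\bigr)^2 .$$
If $a=a''$, then $b$ is regular with last digit $a'-a$, and this is the claimed formula. Otherwise the two centres are at least $\epsilon^l-\theta\ge\epsilon^l/2$ apart, and the sum is at least $\epsilon^{2l}/16$. ∎

*Proof of Lemma 4.1.* Number the vertices of $H$ from $1$ to $M$, and put $c_u=u+3Mu^2$. The sum $c_u+c_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$. Add to $Q_k^0$ a penalty of $1$ for each violated condition in the following list:

- $b_0=0$;
- $b_{3^{s-1}}\in\{c_1,\dots,c_M\}$, for $1\le s\le k$;
- $b_{3^{s-1}+3^{s'-1}}\in\{c_u+c_v:uv\in E(H)\}$, for $1\le s<s'\le k$.

Call the result $\widetilde Q$. The regular sequences without penalty correspond to the ordered $k$-cliques $(u_1,\dots,u_k)$, through $d_s=c_{u_s}$. For these sequences, $\widetilde Q=(\lambda-\nu(d))^2$. For all others, $\widetilde Q\ge2\delta$. Since $\epsilon^k=\sqrt{32\delta}$, it suffices to build a network with $D(\lambda)=\min_b\widetilde Q(b;\lambda)$.

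Put $L=3^k$. The recursion shows that
$$\widetilde Q(b;\lambda)=\lambda^2+\sum_{m=0}^{L-1}\psi_m(b_m;\lambda)-\sum_{m=1}^{L-1}\mu_mb_{m-1}b_m ,$$
where each $\psi_m$ is affine in $\lambda$. Each $\mu_m$ is positive, because both coefficients of $g$ are positive.

Take square grid blocks $B_0,\dots,B_L$, each with local coordinates $\{0,\dots,R\}^2$. Place $B_{m+1}$ immediately east of $B_m$ for even $m$, and immediately north for odd $m$. The source is the south-west corner of $B_0$, and the sink is the north-east corner of $B_L$.

A source–sink path uses one arc from $B_m$ to $B_{m+1}$. Let this arc encode $b_m$: it has ordinate $R-b_m$ for even $m$, and abscissa $b_m$ for odd $m$. Every sequence $b$ occurs in this way. Inside $B_m$, for $1\le m<L$, assign weights as follows.

- For odd $m$, an eastward arc at ordinate $y$ has weight $\mu_my$. The cheapest crossing of the block costs $\mu_m(R-b_{m-1})b_m$.
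- For even $m$, a northward arc at abscissa $y$ has weight $\mu_my$. The cheapest crossing costs $\mu_mb_{m-1}(R-b_m)$.

All other arcs inside blocks have weight zero. Each crossing cost equals $-\mu_mb_{m-1}b_m$ plus a term that depends on a single entry of $b$. Subtract these extra terms from the corresponding $\psi_m$, and use the results as weights of the arcs between blocks. The cheapest path encoding $b$ then has weight $\widetilde Q(b;\lambda)-\lambda^2$.

The network has $(3^k+1)(R+1)^2$ vertices. Its coefficients have common denominator $2\cdot4^k(100R)^{2k}$ and modulus polynomial in $R$ and $3^k$, which gives the stated bounds. ∎
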